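\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PT}{\textsf{P}}
\newcommand{\CCDC}{\textsc{CCDC}}
\newcommand{\phragmen}{\textsc{Phragm\'en}}
\newcommand{\equalShares}{\textsc{Equal-Shares}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\del}{del}
\DeclareMathOperator{\cheap}{cheap}
\DeclareMathOperator{\prob}{prob}
\DeclareMathOperator{\sat}{sat}

\title{When Proportionality Alone Makes\\ Project Strength Hard to Compute}
\author{Claude}
\date{Autonomous unpublished manuscript}

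\begin{document}
\maketitle

\begin{abstract}
To measure how close a losing project came to being funded in a participatory
budgeting election, one can count the projects that must be deleted for it to
win. This number is \NP-hard to compute for \phragmen{} and \equalShares. We
ask whether the cause lies in these rules or in proportionality itself.
Suppose that an approved project of cost~$x$ gives a voter
satisfaction~$x^\alpha$. For each fixed $\alpha\in[0,1)$, we prove that the
problem is \NP-hard for \emph{every} rule that satisfies proportional
justified representation up to one project. Nothing else is assumed about the
rule, and three polynomially bounded costs suffice. For $\alpha=1$, we
construct a polynomial-time rule that satisfies the axiom and for which the
problem is in~\PT; for unit costs, we construct one that satisfies EJR+. These
two rules are artificial, as they depend on the projects' identifiers, and
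they mark the point where hardness stops following from the axioms. Under the
Exponential Time Hypothesis, intractability also follows from a guarantee
barely stronger than justified representation and, if the goal is to fund many
projects from a given slate, from EJR with unit costs.
\end{abstract}

\section{Introduction}

In participatory budgeting (PB), residents vote on which projects their city
should pay for. Greedy rules fund the most popular projects, so a narrow
majority can decide about the whole budget. Proportional rules, such as
\phragmen~\cite{LCG} and \equalShares~\cite{PPS}, prevent this, but their
decisions are harder to explain to the authors of rejected projects. For this
reason Boehmer et al.~\cite{Perf} proposed to publish, for each losing
project, numbers that say how far it was from winning.

\paragraph{Project Strength.}
Faliszewski et al.~\cite{Source} derived such numbers from candidate
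control~\cite{BTT}. For a losing project~$p$, they consider the smallest and
the cheapest set of projects whose deletion gets $p$ funded, and the
probability that a random deletion does so. They showed that optimal deletion
sets can be found in polynomial time for two greedy rules, provided that costs
are given in unary, whereas for \phragmen{} and \equalShares{} the problem is
\NP-hard even with unit costs. Schierreich and Sornat~\cite{SS} then studied
parameterized and approximation algorithms for the greedy rules.

Among these four rules, the easy ones are exactly those that are not
proportional. Could a city have both proportional outcomes and efficiently
computable project strength, by choosing a better rule? Hardness proofs that
trace the execution of a particular rule cannot tell.

\paragraph{Proportionality.}
The standard axioms say that a group of voters who could buy a set of commonly
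approved projects with their share of the budget should be about as satisfied
as if they had done so~\cite{JR,PJR,PPS,LCG}. They depend on how satisfaction
is measured~\cite{BFLMP}. One may count the approved projects that are funded,
add up their costs, or interpolate and let a project of cost~$x$ be
worth~$x^\alpha$, for $\alpha\in[0,1]$.

Axioms are known to imply hardness of \emph{finding} an
outcome~\cite{BFLMP,Consistent}, and it is also hard to find a proportional
committee that contains prescribed candidates~\cite{BGP}. Our question is
different. The axioms we use are easy to satisfy and leave a rule much
freedom, and a rule could spend all of this freedom on making control easy. To
exclude that, one needs elections in which the axiom alone decides the fate of
the distinguished project.

\paragraph{Contributions.}
Our main result is a dichotomy for proportional justified representation (PJR)
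up to one project:
\begin{quote}
Fix $\alpha\in[0,1]$ and assume $\PT\ne\NP$. A rule that satisfies PJR up to
one project for satisfaction~$x^\alpha$, and for which constructive control by
deleting projects is in~\PT, exists if and only if $\alpha=1$.
\end{quote}
For each $\alpha<1$, one reduction works for all rules at once
(Theorem~\ref{thm:hard}). The rule need not be anonymous, neutral, priceable,
exhaustive, or even computable. The reduction also shows that the smallest
number of deletions is hard to estimate within additive
error~$m^{1-\varepsilon}$, where $m$ is the number of projects, that the
cheapest deletion set is hard to find, and that the winning probability is
hard to approximate within any factor (Corollary~\ref{cor:measures}). Under
the Exponential Time Hypothesis (ETH), much weaker guarantees already exclude
polynomial-time control (Theorem~\ref{thm:eth}).

For $\alpha=1$ we construct a rule with polynomial-time control, and for unit
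costs we construct one that satisfies the stronger axiom EJR+
(Theorem~\ref{thm:easy}). Thus the unit-cost hardness of constructive control
by deletion in~\cite{Source} does not follow from EJR+, unless $\PT=\NP$. We
do not recommend these two rules for use. They compute a checksum of the
projects' identifiers, and in large elections they make the number of
deletions nearly uninformative. Their purpose is to show where the axiomatic
argument has to stop. Table~\ref{tab:overview} lists our results and one case
that we leave open.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Guarantee & Costs & Constructive control by deletion & \\
\midrule
PJR up to one, $\alpha<1$ & unary & \NP-hard for every rule
  & Thm.~\ref{thm:hard}\\
JR$(t)$, any fixed $t\ge2$ & unary & in \PT{} for no rule, under ETH
  & Thm.~\ref{thm:eth}(a)\\
EJR (the goal is a slate) & unit & in \PT{} for no rule, under ETH
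  & Thm.~\ref{thm:eth}(b)\\
\midrule
PJR up to any, $\alpha=1$ (hence JR) & binary & in \PT{} for some rule
  & Thm.~\ref{thm:easy}(a)\\
EJR+ & unit & in \PT{} for some rule & Thm.~\ref{thm:easy}(b)\\
\midrule
EJR up to one, $\alpha=1$ & non-unit & open & \\
\bottomrule
\end{tabular}
\caption{What the axioms imply about project strength. Except in the third
row, the goal is to fund a single given project.}
\label{tab:overview}
\end{table}

\section{Preliminaries}

An \emph{election} $E=(P,V,B)$ has a set~$P$ of $m$ projects, a set~$V$ of $n$
voters, and a positive integer budget~$B$. Projects are named by distinct
natural numbers, written in binary, which we call their \emph{identifiers}.
Each project~$p$ has a positive integer cost $\cost(p)\le B$, and the cost of
a set is the total cost of its members. We speak of \emph{unit costs} if every
project costs~$1$. Voter~$v$ approves the set $A(v)\subseteq P$, and for
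$S\subseteq V$ we write $A(S)=\bigcup_{v\in S}A(v)$. The election $E-D$ arises
by removing the projects in~$D$; the voters, the budget, and the other
projects' identifiers stay the same.

An \emph{outcome} is a set $W\subseteq P$ with $\cost(W)\le B$. It is
\emph{exhaustive} if no further project fits in the budget. A \emph{rule} is
any function that maps each election to one of its outcomes.

\paragraph{Axioms.}
A \emph{satisfaction function} is a map $u\colon\N_{\ge1}\to\mathbb{R}_{>0}$.
For $T\subseteq P$, let $\sat(T)=\sum_{c\in T}u(\cost(c))$. The choices
$u(x)=1$ and $u(x)=x$ give \emph{cardinality} and \emph{cost} satisfaction. We
call $u$ \emph{sublinear} if there are constants $\gamma\ge1$ and
$\alpha\in[0,1)$ such that $1\le u(x)\le\gamma x^\alpha$ for all~$x$.

For nonempty $T\subseteq P$, a group $S\subseteq V$ is \emph{$T$-cohesive} if
all its members approve all of~$T$ and $\cost(T)\le|S|\cdot B/n$. We use the
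following properties of an outcome~$W$; see~\cite{JR,PJR,BFLMP,BP}.

\begin{description}
\item[JR.] Justified representation requires that $W\cap A(S)\neq\emptyset$
for each project~$c$ and each $\{c\}$-cohesive group~$S$.

\item[PJR up to one project ($u$-PJR1).] For each $T$-cohesive group~$S$,
either $T\subseteq W$ or some $c\in A(S)\setminus W$ satisfies
\begin{equation}\label{eq:pjr}
  \sat(W\cap A(S))+\sat(\{c\})>\sat(T).
\end{equation}
PJR \emph{up to any project} asks for~\eqref{eq:pjr} for every
$c\in T\setminus W$, and is stronger.

\item[EJR (unit costs).] Extended justified representation requires that each
$T$-cohesive group contains a voter who approves at least $|T|$ members
of~$W$.

\item[EJR+ (unit costs).] There is no project $c\notin W$ and integer
$\ell\ge1$ such that at least $\ell n/B$ supporters of~$c$ each approve fewer
than $\ell$ members of~$W$. This implies EJR.
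\end{description}
A rule satisfies an axiom if all its outcomes do. In $u$-PJR1 we let $c$ range
over all of $A(S)\setminus W$. This weakens the axiom, and so strengthens our
hardness result. For cardinality satisfaction, $u$-PJR1 is the usual
requirement $|W\cap A(S)|\ge|T|$.

\paragraph{Control Problems.}
Let $f$ be a rule and $p$ a project of~$E$. A set $D\subseteq P\setminus\{p\}$
is \emph{successful} if $p\in f(E-D)$. Following~\cite{Source}, we consider
three measures:
\begin{itemize}
\item $\del_f(E,p)$, the smallest size of a successful set;
\item $\cheap_f(E,p)$, the smallest cost of a successful set;
\item $\prob_f(E,p,r)$, the probability that a uniformly random $r$-element
subset of $P\setminus\{p\}$ is successful.
\end{itemize}
The first two are infinite if no set is successful. Constructive control by
deleting candidates, $f$-\CCDC, asks whether $\del_f(E,p)\le r$, given~$E$, a
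project $p\notin f(E)$, and an integer~$r$.

In \emph{slate control}, a special case of the multiwinner goals of Meir et
al.~\cite{MPRZ}, we are given $L\subseteq P$ and an integer~$q$ in place
of~$p$. We ask whether $|f(E-D)\cap L|\ge q$ for some $D$ with $|D|\le r$.

\paragraph{Computational Problems.}
\textsc{Clique} asks whether a graph has $\kappa$ pairwise adjacent vertices,
and is \NP-complete~\cite{Karp}. We also use two published theorems.

\begin{fact}[Manurangsi~\cite{Man}]\label{fact:dks}
Assume ETH and fix $\eta>0$. No polynomial-time algorithm, given a graph and
an integer~$\kappa$, distinguishes the case where the graph has a
$\kappa$-clique from the case where every $\kappa$ vertices span at most
$\eta\binom{\kappa}{2}$ edges.
\end{fact}

\begin{fact}[S\'ark\"ozy~\cite{Sar}]\label{fact:sarkozy}
Let $\pi$ be a prime and let $X_1,\dots,X_4\subseteq\mathbb{F}_\pi$ satisfy
$|X_1||X_2||X_3||X_4|>\pi^3$. Then $x_1+x_2=x_3x_4$ has a solution with
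$x_j\in X_j$ for all~$j$.
\end{fact}

\section{Axioms That Force Hardness}

We begin with a small election in which the axiom decides whether a project is
funded.

\begin{example}
There are three voters and the budget is~$9$. All voters approve a project~$p$
of cost~$6$, and each has three private projects of cost~$1$. Under PJR with
cardinality satisfaction, each voter must approve three funded projects. An
outcome that achieves this and contains~$p$ costs at least $6+3\cdot2>9$, so
$p$ loses under every such rule. If we delete the private projects of two
voters, then these two approve only~$p$ and can afford it, so $p$ wins under
every such rule. With cost satisfaction, in contrast, $\{p\}$ satisfies PJR
from the start.
\end{example}

\subsection{Proportional Justified Representation}

\begin{theorem}\label{thm:hard}
Fix a sublinear satisfaction function~$u$. For every rule~$f$ that satisfies
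$u$-PJR1, $f$-\CCDC{} is \NP-hard, even if costs are encoded in unary and take
at most three values. The reduction does not depend on~$f$.
\end{theorem}

The voters will be the vertices of a graph. Each vertex and each edge has a
large bundle of identical cheap projects, and $p$ costs the shares of all but
$\kappa$ voters. The axiom forces $p$ into the outcome once the bundles that
remain are confined to $\kappa$ voters. The difficulty is the converse. A rule
can use shared projects, including a few left over from an almost deleted
bundle, to serve several voters at once and so save money for~$p$. We
therefore price the edge projects so that sharing saves nothing. Then $\kappa$
vertex bundles use up essentially all the money that $p$ leaves, and even a
weak claim by one more voter pushes $p$ out.

\begin{proof}
Let $(G,\kappa)$ be an instance of \textsc{Clique} with $N$ vertices. We may
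assume that $2\le\kappa<N$ and that $G$ has at least $\binom{\kappa}{2}$
edges.

\emph{Parameters.}
Let $\gamma$ and $\alpha$ witness that $u$ is sublinear. Fix an integer
$b\ge2$ with $2\gamma b^\alpha\le b$, so that
\begin{equation}\label{eq:nobargain}
  2u(b)\le b\cdot u(1).
\end{equation}
Let $s=bN^C$ and $\Delta=\gamma(Ns)^\alpha$. Since $\alpha<1$ and $N\ge3$, we
can choose the integer~$C$, depending only on~$u$, so that
\begin{equation}\label{eq:delta}
  2N\Delta\le s/b.
\end{equation}
Finally, let $K\ge 2bsN^2$ be an integer that is polynomial in~$N$, and let
$K'=2bN^2K$.

\emph{The election.}
There is one voter for each vertex, and $B=Ns$, so each voter's share is~$s$.
The projects of the election~$E$ are as follows.
\begin{itemize}
\item For each vertex, a bundle of $K'$ \emph{vertex-projects} of cost~$1$,
approved by this vertex only.
\item For each edge, a bundle of $K$ \emph{edge-projects} of cost~$b$,
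approved by its two endpoints only.
\item The project~$p$, of cost $(N-\kappa)s$, approved by everyone.
\end{itemize}
No project costs more than $Ns$, so each gives satisfaction at most~$\Delta$.

Given $D\subseteq P\setminus\{p\}$, call a vertex or an edge \emph{live} if at
least $s$ projects of its bundle remain in $E-D$.

\begin{claim}\label{clm:tight}
Suppose that some $u$-PJR1 outcome~$W$ of $E-D$ contains~$p$, and that at
least $\kappa$ vertices are live. Then exactly $\kappa$ vertices are live, and
both endpoints of every live edge are live.
\end{claim}

\begin{proof}[Proof of the claim]
Let $U$ be the set of live vertices, and let $U'$ be the set of the other
vertices that are incident to a live edge. Put $Z=W\setminus\{p\}$, so that
$\cost(Z)\le\kappa s$.

If $\{v\}$ is $T$-cohesive, then $u$-PJR1 gives
$\sat(W\cap A(v))>\sat(T)-\Delta$; this also holds when $T\subseteq W$.
Removing~$p$, we get
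\[
  \sat(Z\cap A(v))>\sat(T)-2\Delta .
\]
For $v\in U$, we let $T$ consist of $s$ vertex-projects of~$v$, so
$\sat(T)=s\,u(1)$. For $v\in U'$, we let $T$ consist of $s/b$ projects of a
live edge at~$v$, so $\sat(T)\ge s/b$. Summing over $U\cup U'$ yields
\[
  \sum_{v\in V}\sat(Z\cap A(v))>|U|\,s\,u(1)+|U'|\,s/b-2N\Delta .
\]
A vertex-project in~$Z$ contributes $u(1)$ to this sum and costs~$1$. An
edge-project contributes $2u(b)$ and costs~$b$. By~\eqref{eq:nobargain}, the
sum is therefore at most $u(1)\cost(Z)\le\kappa s\,u(1)$. Together
with~\eqref{eq:delta}, this gives
\[
  (|U|-\kappa)\,s\,u(1)+|U'|\,s/b<s/b .
\]
Both $|U|-\kappa$ and $|U'|$ are nonnegative integers and $s\,u(1)\ge s/b$, so
both are zero.
\end{proof}

To handle the size and the cost of a deletion set together, we assign weights.
Each vertex-project has weight~$1$ and each edge-project has weight~$\beta$,
where $\beta\in\{1,b\}$. The weight $\omega(D)$ of a set
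$D\subseteq P\setminus\{p\}$ is then its size if $\beta=1$, and its cost if
$\beta=b$. Let
\[
  M=\kappa K'+\binom{\kappa}{2}\beta K
  \qquad\text{and}\qquad
  r_\beta=\omega(P\setminus\{p\})-M .
\]

\begin{claim}\label{clm:yes}
If $G$ has a $\kappa$-clique, then there is a set~$D$ with $\omega(D)=r_\beta$
such that every $u$-PJR1 outcome of $E-D$ contains~$p$.
\end{claim}

\begin{proof}[Proof of the claim]
Delete all bundles except those of the clique's vertices and edges. The kept
bundles have weight~$M$. The group~$S$ of the $N-\kappa$ voters outside the
clique is $\{p\}$-cohesive, and now $A(S)=\{p\}$. For an outcome without~$p$,
inequality~\eqref{eq:pjr} would read $\sat(\{p\})>\sat(\{p\})$.
\end{proof}

\begin{claim}\label{clm:no}
If $\omega(D)\le r_\beta+K/2$ and some $u$-PJR1 outcome of $E-D$ contains~$p$,
then $G$ has a $\kappa$-clique.
\end{claim}

\begin{proof}[Proof of the claim]
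The remaining vertex- and edge-projects have weight at least $M-K/2$. There
are at most $N^2$ bundles, so those that are not live contribute less than
$bsN^2\le K/2$. Hence the live bundles have total weight greater than $M-K$.

All edge bundles together weigh at most $\binom{N}{2}bK\le K'-K$. If fewer
than $\kappa$ vertices were live, then the live bundles would weigh at most
$(\kappa-1)K'+K'-K\le M-K$. So at least $\kappa$ vertices are live. By
Claim~\ref{clm:tight}, exactly $\kappa$ are, and they span all live edges. If
fewer than $\binom{\kappa}{2}$ edges were live, then the live bundles would
weigh at most $M-\beta K\le M-K$. Thus the live vertices form a clique.
\end{proof}

Now let $f$ satisfy $u$-PJR1. For $D=\emptyset$, all $N>\kappa$ vertices are
live, so $p\notin f(E)$ by Claim~\ref{clm:tight}. By Claims~\ref{clm:yes}
and~\ref{clm:no} with $\beta=1$, we have $\del_f(E,p)\le r_1$ if and only if
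$G$ has a $\kappa$-clique. The number of projects, the costs, and the budget
are polynomial in~$N$, and the construction does not refer to~$f$.
\end{proof}

The same elections show that all three measures of strength are hard to
compute.

\begin{corollary}\label{cor:measures}
Let $u$ be sublinear, let $f$ satisfy $u$-PJR1, and fix
$\varepsilon\in(0,1)$. Even with unary costs, it is \NP-hard
\begin{enumerate}
\item[(a)] to approximate $\del_f(E,p)$ within additive error
$m^{1-\varepsilon}$;
\item[(b)] to compute $\cheap_f(E,p)$;
\item[(c)] to decide whether $\prob_f(E,p,r)>0$, and hence to approximate this
probability within any multiplicative factor.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), we have $m\le3bN^3K$. Choose $K$ so that, in addition,
$K\ge(12bN^3)^{1/\varepsilon}$. Then
$m^{1-\varepsilon}\le3bN^3K^{1-\varepsilon}\le K/4$. By Claims~\ref{clm:yes}
and~\ref{clm:no}, $\del_f(E,p)$ is at most $r_1$ if $G$ has a $\kappa$-clique,
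and exceeds $r_1+K/2$ otherwise. For (b), use the same claims with $\beta=b$.
For (c), the set in Claim~\ref{clm:yes} has exactly $r_1$ elements, so
$\prob_f(E,p,r_1)>0$ if and only if $G$ has a $\kappa$-clique.
\end{proof}

\begin{remark}
The claims concern all proportional outcomes, so they apply equally to rules
that randomize or return several tied outcomes. The theorem covers
\phragmen~\cite{LCG} and \equalShares{} with cardinality
satisfaction~\cite{PPS}. It also covers all their completions, because
$u$-PJR1 survives the funding of further projects. It does not cover the
version of \equalShares{} in~\cite{Source}, which uses cost satisfaction.
Finally, it is not essential that single voters can afford projects: one may
replace every voter by the same number of copies and apply the axiom to these
groups.
\end{remark}

\subsection{Weaker Guarantees and Slates}

The proof above uses the exact amount that PJR promises. Under ETH, far less
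is enough. For an integer $t\ge2$, say that an outcome satisfies JR$(t)$ if it
satisfies JR and every voter who could pay for $t$ approved projects out of
her own share $B/n$ approves at least \emph{two} funded projects. For every~$t$,
this is implied by PJR with cardinality satisfaction.

\begin{theorem}\label{thm:eth}
Assume ETH.
\begin{enumerate}
\item[(a)] If $f$ satisfies JR$(t)$ for some fixed $t\ge2$, then $f$-\CCDC{}
is not in~\PT, even if costs are encoded in unary and take two values.
\item[(b)] If $f$ satisfies EJR on unit-cost elections, then slate control
for~$f$ is not in~\PT, even with unit costs.
\end{enumerate}
\end{theorem}

\begin{proof}
In part (b), put $t=2$. Let $(G,\kappa)$ be an instance of the promise problem
in Fact~\ref{fact:dks}, with $\eta=1/(9t^2)$ and $N$ vertices. We may assume
that $\kappa\ge2$ and that the number~$e$ of edges is at least
$\binom{\kappa}{2}$.

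In the sparse case, no set of at most $2t\kappa$ vertices spans
$\binom{\kappa}{2}$ edges. This is clear for sets of fewer than $\kappa$
vertices. A set of $j$ vertices with $\kappa\le j\le2t\kappa$ spans, by
averaging over its $\kappa$-subsets, at most
$\eta\binom{j}{2}\le2\kappa^2/9<\binom{\kappa}{2}$ edges. In particular, we
may assume that more than $2t\kappa$ vertices are not isolated, as otherwise
we know that we are in the clique case.

In both parts, each edge has a bundle of $K=tN^2$ projects of cost~$1$, and we
allow $r=(e-\binom{\kappa}{2})K$ deletions. An edge is \emph{live} if at least
$t$ of its projects remain.

For (a), there is one voter for each vertex, who approves the bundles of the
incident edges. The budget is $tN$. Project~$p$ costs $t(N-\kappa)$ and is
approved by everyone. If $p$ is funded, then at most $t\kappa$ edge-projects
are. By JR$(t)$, each endpoint of a live edge approves two funded projects,
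and so approves a funded edge-project.

For (b), there are two voters for each vertex, and both approve the bundles of
the incident edges. Each voter also has one private project of cost~$1$. The
private projects form the slate~$L$, the budget is $2N$, and $q=2(N-\kappa)$.
If $q$ members of~$L$ are funded, then at most $2\kappa=t\kappa$ edge-projects
are. The two voters of an endpoint of a live edge are cohesive for two of its
projects. By EJR, one of them approves two funded projects, and so approves a
funded edge-project.

In both parts we conclude that, whenever the goal is reached, the live edges
have at most $2t\kappa$ endpoints in total. In particular, the goal is not
reached initially. After at most $r$ deletions, at least $\binom{\kappa}{2}K$
edge-projects remain, and fewer than $K$ of them belong to edges that are not
live. So at least $\binom{\kappa}{2}$ edges are live, and in the sparse case
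the goal cannot be reached.

In the clique case, delete the $r$ projects of the edges that do not lie
inside the clique. In (a), the $N-\kappa$ voters outside the clique now
approve only~$p$, and JR forces it. In (b), the $2(N-\kappa)$ voters outside
the clique approve only their private projects, and JR forces all of these.
\end{proof}

\section{Axioms That Allow Efficient Control}

We now show that hardness does not follow from PJR with cost satisfaction, nor
from EJR+ with unit costs. In particular, JR$(t)$ cannot be replaced by JR in
Theorem~\ref{thm:eth}(a), and the slate cannot be replaced by a single project
in Theorem~\ref{thm:eth}(b).

\begin{theorem}\label{thm:easy}
There are polynomial-time computable rules $f_1$ and $f_2$ for which $\del$
can be computed in polynomial time, and such that
\begin{enumerate}
\item[(a)] $f_1$ is defined for arbitrary costs, encoded in binary, and
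satisfies PJR up to any project for cost satisfaction (and hence JR);
\item[(b)] $f_2$ is defined for unit costs, is exhaustive, and satisfies EJR+.
\end{enumerate}
\end{theorem}

Both axioms leave room to favor one chosen project. Our rules choose it by a
checksum of the set of projects, designed so that four deletions can steer the
checksum to any project. An optimal deletion set is then small enough to be
found by enumeration. Rules that read candidates' names were used by
Hemaspaandra et al.~\cite{HHR} for the opposite purpose of making control
hard.

\subsection{A Checksum That Four Deletions Can Steer}

The rule sees only the projects that remain, and their identifiers are
arbitrary, so it cannot tell which projects were deleted. A sum of identifiers
modulo a small number does not work, because all identifiers may have the same
residue. Instead, we mark some positions of the sorted list using the
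deterministic coin tossing of Cole and Vishkin~\cite{CV}. We then add up the
marked positions, as in single-deletion-correcting codes~\cite{Lev}.

\begin{lemma}\label{lem:pointer}
There are a constant $m_0$ and a polynomial-time computable function~$h$,
which selects an element $h(P)$ from each finite nonempty $P\subseteq\N$, with
the following property. If $|P|=m\ge m_0$ and all elements of~$P$ have at most
$2^m$ bits, then for each $p\in P$ there is a set $D\subseteq P\setminus\{p\}$
with $|D|=4$ and $h(P\setminus D)=p$.
\end{lemma}

\begin{proof}
\emph{Peaks.}
For distinct $x,x'\in\N$, let $j\ge0$ be the lowest bit position in which they
differ, and let $\chi(x,x')$ be $2j$ plus the $j$-th bit of~$x$. If
$x\ne x'$ and $x'\ne x''$, then $\chi(x,x')\ne\chi(x',x'')$, since equality
would mean that $x$ and $x'$ agree in position~$j$. If $x$ and $x'$ have at
most $\lambda$ bits, then $\chi(x,x')<2\lambda$.

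Let $y=(y_1,\dots,y_k)$ be an increasing sequence. Replace it by the sequence
of $\chi$-values of its consecutive pairs, and do this three times in all. We
obtain colors $c_1,\dots,c_{k-3}$, where $c_i$ depends only on
$y_i,\dots,y_{i+3}$ and consecutive colors differ. Call a position
$i\in\{2,\dots,k-4\}$ a \emph{peak} if $c_{i-1}<c_i>c_{i+1}$. This depends
only on $y_{i-1},\dots,y_{i+4}$, and no two peaks are adjacent. Let $F(y)$ be
the sum of the positions of the peaks, which is $0$ if there are none.

If the entries of~$y$ have at most $2^m$ bits, then the values after the three
rounds are less than $2^{m+1}$, $2m+2$, and $g=2\lceil\log_2(2m+2)\rceil$,
respectively. A stretch of colors without an interior peak first strictly
decreases and then strictly increases, so it has fewer than $2g$ terms. Hence
every interval of positions without a peak has length $O(\log m)$.

\begin{claim}\label{clm:spread}
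Let $y$ be an increasing sequence of $k$ numbers with at most $2^m$ bits each,
let $y^{-i}$ be $y$ without its $i$-th entry, and let $\pi\ge k$. Each residue
modulo~$\pi$ equals $F(y^{-i})$ for only $O(\log m)$ indices~$i$.
\end{claim}

\begin{proof}[Proof of the claim]
A position $l\le i-5$ is a peak of~$y^{-i}$ if and only if it is a peak
of~$y$. A position $l\ge i+1$ is a peak of~$y^{-i}$ if and only if $l+1$ is a
peak of~$y$. The peaks not matched in this way lie in positions
$i-4,\dots,i+1$ of~$y$ and $i-4,\dots,i$ of~$y^{-i}$. Let $R(i)$ be the number
of peaks of~$y$ in positions at least $i+2$. Then
\[
  F(y^{-i})=F(y)+a_i\cdot i-R(i)+d_i
\]
for some integers with $|a_i|\le6$ and $|d_i|\le44$.

There are constantly many possible pairs $(a_i,d_i)$. It thus suffices to show
that, for each integer~$a$ with $|a|\le6$, the function $\varphi(i)=ai-R(i)$
takes each residue $O(\log m)$ times on $\{1,\dots,k\}$. Since
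$|\varphi(i)|\le7\pi$, it is enough to show this for each integer value.

The increment $\varphi(i+1)-\varphi(i)$ is $a+1$ if $i+2$ is a peak of~$y$,
and $a$ otherwise. If $a\notin\{0,-1\}$, then $\varphi$ is strictly monotone.
If $a=0$, then $\varphi$ is nondecreasing and increases once in every
$O(\log m)$ steps. If $a=-1$, then $\varphi$ is nonincreasing and decreases
once in every two steps, because peaks are not adjacent.
\end{proof}

\emph{Definition of~$h$.}
Given a set~$P'$ of size~$m'$, let $k=\lfloor m'/4\rfloor$, and let $\pi$ be
the least prime greater than~$m'$, so $\pi\le2m'$. Split the $4k$ smallest
elements, in increasing order, into four consecutive blocks $z^1,\dots,z^4$ of
length~$k$, and compute
\[
  \tau=\bigl(F(z^1)+F(z^2)-F(z^3)F(z^4)\bigr)\bmod\pi .
\]
If $1\le\tau\le m'$, then $h(P')$ is the $\tau$-th smallest element of~$P'$.
Otherwise it is the smallest one.

\emph{Steering.}
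Let $P$ and $p$ be as in the statement, and define $k$ and $\pi$ from
$m'=m-4$. Split the $4(k+1)\le m$ smallest elements of~$P$ into four
consecutive blocks $y^1,\dots,y^4$ of length $k+1$. If we delete one element
from each, then the shortened blocks are exactly those that $h$ reads.

In each block~$y^j$, choose a set~$I_j$ of at least $k/2$ indices whose
entries are all smaller than~$p$ or all greater than~$p$. If we delete one
entry indexed by each~$I_j$, then the rank~$\tau$ of~$p$ among the remaining
elements does not depend on which entries we pick. Let
\[
  X_j=\{F((y^j)^{-i})\bmod\pi : i\in I_j\}.
\]
By Claim~\ref{clm:spread}, $|X_j|=\Omega(m/\log m)$. As $\pi\le2m$, we have
$|X_1||X_2||X_3||X_4|>\pi^3$ for all $m\ge m_0$, where $m_0$ is an absolute
constant. Fact~\ref{fact:sarkozy}, applied to $X_1-\tau$, $X_2$, $X_3$, and
$X_4$, gives $x_j\in X_j$ with $x_1+x_2-x_3x_4\equiv\tau\pmod\pi$. After the
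four corresponding deletions, $h$ selects~$p$.
\end{proof}

The next lemma turns the checksum into an algorithm for control.

\begin{lemma}\label{lem:favor}
Suppose that some projects of each election are declared \emph{eligible},
where eligibility can be tested in polynomial time and is unaffected by
deleting other projects. Let $\Gamma$ be a polynomial-time procedure that maps
an election~$E$ and a project~$w$ to an outcome. Assume that $\Gamma(E,w)$
contains only eligible projects, and contains $w$ whenever $w$ is eligible.
Then both the rule $f(E)=\Gamma(E,h(P))$ and the measure $\del_f$ are
polynomial-time computable.
\end{lemma}

\begin{proof}
The claim about~$f$ is immediate. If $p$ is not eligible, then
$\del_f(E,p)=\infty$. If $m<m_0$, or if some identifier has more than $2^m$
bits, then $2^m$ is at most a constant or at most the input length, and we try
all deletion sets. In the remaining case, Lemma~\ref{lem:pointer} gives
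$\del_f(E,p)\le4$, and we try all sets of at most four projects.
\end{proof}

\subsection{The Two Rules}

It remains to show that each axiom can be met while favoring a given project.
For~(a), we use the standard argument that connects voters' payments to
PJR~\cite{AL,BFLMP}. For~(b), we adapt the local search of Aziz et
al.~\cite{LSPAV} by freezing one project. It exploits the slack between the
Hare and Droop quotas, which is studied in~\cite{CE}.

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
(a) Call a project eligible if its cost is at most $B/n$ times the number of
its supporters. Procedure $\Gamma(E,w)$ gives each voter a balance of $B/n$.
It considers $w$ first, and then the other projects in the order of their
identifiers. A project is funded if the balances of its supporters add up to
at least its cost. Each supporter then pays the minimum of her balance and a
common cap, chosen so that the payments equal the cost. Each purchase
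multiplies the common denominator of the balances by at most~$n$, so the
procedure runs in polynomial time. It meets the assumptions of
Lemma~\ref{lem:favor}.

Let $W$ be its outcome, let $S$ be $T$-cohesive, and let $c\in T\setminus W$.
When $c$ was considered, the members of~$S$ held less than $\cost(c)$ in
total. They started with at least $\cost(T)$ and paid only for projects in
$W\cap A(S)$. Hence $\cost(W\cap A(S))>\cost(T)-\cost(c)$, which
is~\eqref{eq:pjr}. Taking $T=\{c\}$ gives JR.

(b) Call a project eligible if it has a supporter. If at most $B$ projects are
eligible, then $\Gamma(E,w)$ funds all of them, and EJR+ holds. Otherwise, we
may assume that $w$ is eligible, replacing it by the first eligible project if
it is not. Start with a set~$W$ of $B$ eligible projects that contains~$w$.
The \emph{score} of a set~$W$ is
\[
  \sum_{v\in V}\ \sum_{j=1}^{|A(v)\cap W|}\frac1j .
\]

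Suppose that $W$ violates EJR+, witnessed by $c$ and~$\ell$; such a pair can
be found in polynomial time, and $c$ is eligible. Let $W'=W\cup\{c\}$. Adding
$c$ raises the score by at least $(\ell n/B)/\ell=n/B$. Removing a project~$d$
from~$W'$ would lower the score by
\[
  \operatorname{loss}(d)=\sum_{v:\,d\in A(v)}\frac{1}{|A(v)\cap W'|}.
\]
These losses add up to at most~$n$. Since $w$ has a supporter,
$\operatorname{loss}(w)\ge1/(B+1)$. So one of the $B$ projects
$d\in W'\setminus\{w\}$ has
\[
  \operatorname{loss}(d)\le\frac nB-\frac1{B(B+1)}.
\]
Replace $W$ by $W'\setminus\{d\}$, resolving all choices by identifiers. This
keeps~$w$ and raises the score by at least $1/(B(B+1))$. The score never
exceeds $nB$, and $B<m$, so after polynomially many steps $W$ satisfies EJR+.
Lemma~\ref{lem:favor} now applies.

To make the rule exhaustive, spend any remaining budget on ineligible
projects, in the order of their identifiers. This preserves EJR+ and changes
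nothing for eligible projects. For an ineligible project~$p$, let $j$ be the
number of projects that are eligible or have a smaller identifier than~$p$.
Then $p$ is funded if and only if $j<B$, and therefore
$\del_{f_2}(E,p)=\max\{0,j-B+1\}$.
\end{proof}

Theorems~\ref{thm:hard} and~\ref{thm:easy}(a) together give the dichotomy.

\begin{corollary}\label{cor:dichotomy}
Fix $\alpha\in[0,1]$, let $u(x)=x^\alpha$, and assume $\PT\ne\NP$. There is a
rule~$f$ that satisfies $u$-PJR1 and has $f$-\CCDC{} in~\PT{} if and only if
$\alpha=1$.
\end{corollary}

\section{Conclusions}

If satisfaction is sublinear in cost, then PJR up to one project already makes
all three deletion-based measures of project strength \NP-hard to compute, and
no new rule can avoid this. For PJR with cost satisfaction, and for EJR+ with
unit costs, the axioms are compatible with computing the smallest number of
deletions in polynomial time.

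Three questions remain. First, we do not know whether EJR up to one project
with cost satisfaction, the guarantee of the cost version of \equalShares,
forces hardness for a single project when costs are arbitrary. Second, our
efficient rules depend on identifiers, and deleting a losing project can
change their outcomes; is there an efficient rule without these defects?
Third, we have treated only constructive control by deletion, and we do not
know whether similar dichotomies hold for destructive control or for adding
projects.

\end{document}
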